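# The Capacity Pre-Log of the Multicarrier Zero-Dispersion Logarithmic Perturbative Channel to Within Two, for Every Fixed Receiver Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keykhosravi, Durisi, and Agrell showed that, with zero dispersion and a sampling receiver, the regular perturbative fiber model has capacity pre-log 3, whereas the power-conserving logarithmic perturbative model has pre-log 1. We ask how much of this contrast is due to the receiver. We keep the logarithmic model, with zero dispersion and white Gaussian noise added at the output. The transmitter modulates $n$ adjacent subcarriers and the receiver demodulates $m$ adjacent subcarriers, with $n$ and $m$ fixed as the power grows. We prove that the pre-log per multicarrier symbol lies between $\kappa-2$ and $\kappa$, where

$$\kappa=\min\Big\{m,\ \frac{2nm}{n+m},\ \frac{4n}{3}\Big\}.$$

Up to this additive gap, the pre-log is the harmonic mean of $n$ and $m$ for $n\le m\le 2n$, and no further finite widening of the receiver improves it. If the receiver observes all frequencies, the pre-log is exactly $3n-2$. For large $n$, the pre-log per transmitted subcarrier therefore rises from $1$ to $4/3$ as the receiver is widened, and jumps to $3$ at infinite bandwidth.

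## I. Introduction

The capacity of the fiber-optical channel is unknown, and much of what is known about its high-power behavior comes from simplified models. A common simplification is to neglect dispersion and to take one output sample per input symbol. The stochastic nonlinear Schrödinger (NLS) channel then has capacity pre-log $1/2$ [2], [3].

Keykhosravi, Durisi, and Agrell [1] applied the same simplification to two perturbative models. The *regular perturbative channel* (RPC) maps $x$ to $x+j\eta|x|^2x$ before noise is added, and has pre-log $3$. The *logarithmic perturbative channel* (LPC) maps $x$ to $xe^{j\eta|x|^2}$, and has the capacity of the linear Gaussian channel. In [1], the large pre-log of the RPC is traced to its spurious power gain. A pre-log of $3$, with a similar warning, was recently reported for perturbative interference channels [4].

For a single sample, power conservation does limit the pre-log to $1$. However, as [1] acknowledges, a sampling receiver ignores spectral broadening. When broadening is present, an energy argument limits the pre-log only by the number of *received* dimensions. The same is true of the general upper bound in [5], which counts all dimensions occupied during propagation.

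The work closest to ours is Kramer's [6]. For a dispersion-free model with distributed amplification, he proved that band-limited receivers achieve a pre-log of at most $1/2$ per dimension. For noise added only at the receiver, he gave an example [6, App. G] in which a specially chosen pulse and nonlinear coefficient turn amplitude-shift keying into orthogonal frequency-shift keying. Nonlinearity can thus increase capacity, provided that the receiver follows the broadened spectrum. Receivers that collect broadened light are also studied for two-user models in [7], [8]. A different mechanism for exceeding the linear capacity, in-line regeneration, is treated in [9]. To our knowledge, the dependence of the pre-log of the LPC on the receiver bandwidth has not been determined.

We study this question for a transmitter with $n$ subcarriers and a receiver with $m$ subcarriers. Dispersion is zero, noise is added at the output, and $n$, $m$, and $\eta$ are fixed. There are three contributions.

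- We give a lower bound that exceeds the linear pre-log $n$ with only two extra receiver subcarriers, once $n\ge10$.
- We give an upper bound, valid for all inputs, that matches the lower bound to within $2$ for every $n$ and every finite $m$.
- We show that an unlimited receiver has pre-log exactly $3n-2$. Thus a pre-log arbitrarily close to $3$ per transmitted dimension occurs in a model with no power gain.

The proofs adapt several ideas from analysis. The number $4/3$ is the box dimension of the spiral $\Psi^{-1/2}e^{j\Psi}$ [10], and the dimension of the planar curve traced by a single oscillatory integral is studied in [11]. Here the phase function itself varies and many integrals are observed together. The lower bound uses the transversality method for projections of fractal measures [12]. The upper bound uses the local frequency of Arkhipov, Chubarikov, and Karatsuba [13], weighted Leja points [14], and Yomdin's method of semialgebraic approximation [15].

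Section II defines the channel, and Section III states the results. Section IV evaluates the bounds, and Section V discusses their scope. The proofs are in the appendices.

*Notation:* Boldface letters are random, and logarithms are natural. For a $2\pi$-periodic function, $\|g\|^2=\frac1{2\pi}\int_0^{2\pi}|g|^2dt$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. We write $a\lessapprox b$ if $a\le C(\log P)^Cb$. Constants may depend on the channel parameters, but not on the power $P$ or on the input.

## II. Channel Model

Without dispersion, the continuous-time LPC of [1] maps the launched field $x(t)$ to $x(t)e^{j\eta|x(t)|^2}$ and adds Gaussian noise. Here $\eta>0$ is the product of the nonlinear coefficient and the fiber length. The model is exact for a lossless dispersion-free span whose noise enters at the receiver. We take the noise to be white.

We normalize the symbol interval to $[0,2\pi)$. In each interval the transmitter sends

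$$x(t)=\sum_{k=0}^{n-1}x_ke^{jkt}.$$

Let $\mathcal K$ be any fixed set of $m$ consecutive integers, with $\mathcal K=\mathbb Z$ if $m=\infty$. Let $\Pi[g]$ be the vector of Fourier coefficients $\frac1{2\pi}\int_0^{2\pi}g(t)e^{-jlt}dt$, $l\in\mathcal K$. A bank of correlators produces

$$\mathbf y=Y(\mathbf x)+\mathbf z,\qquad Y(x)=\Pi\big[xe^{j\eta|x|^2}\big],\tag{1}$$

where $\mathbf z$ has independent $\mathcal{CN}(0,P_N)$ entries. Different symbol intervals do not interact, so the capacity per symbol is

$$\mathcal C_{n,m}(P)=\sup_{\mathrm E\|\mathbf x\|^2\le P}I(\mathbf x;\mathbf y).$$

We denote by $\underline\chi(n,m)$ and $\overline\chi(n,m)$ the lower and upper limits of $\mathcal C_{n,m}(P)/\log P$ as $P\to\infty$. Our bounds do not depend on the position of $\mathcal K$.

For $n=1$ and $\mathcal K=\{0\}$, (1) is the per-sample LPC of [1]. A linear channel, or $n$ parallel per-sample LPCs, has pre-log at most $n$.

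## III. Analytical Results

Theorems 1 and 2 bound the pre-log for finite $m$, and Corollary 1 combines them. Theorem 3 treats $m=\infty$.

### A. Receivers of Finite Bandwidth

**Theorem 1.** If $n\ge2$ and $n\le m\le2n-2$, then

$$\underline\chi(n,m)\ge\frac{(2m-1)(2n-3)}{2m+2n-5}.\tag{2}$$

*Proof:* See Appendix II.

**Theorem 2.** For all finite $n,m\ge1$,

$$\overline\chi(n,m)\le\kappa(n,m):=\min\Big\{m,\frac{2nm}{n+m},\frac{4n}3\Big\}.\tag{3}$$

*Proof:* See Appendix III.

**Corollary 1.** For all finite $n,m\ge1$, we have $\kappa-2\le\underline\chi\le\overline\chi\le\kappa$.

*Proof:* The lower bound is trivial if $\min\{n,m\}=1$. For $n\le m\le2n-2$, the right side of (2) exceeds the harmonic mean of $m-\frac12$ and $n-\frac32$. That mean is at least $(1-\frac3{2n})\kappa\ge\kappa-2$. For $m<n$, use only $m$ transmit subcarriers. For $m>2n-2$, keep only $2n-2$ outputs, so that (2) gives $(4n-5)/3$. ∎

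*Pre-log analysis:* The following informal count explains (3). Suppose that the nonlinear phase varies by about $\Psi\gg1$ over a symbol. The receiver then sees light only near the roughly $2n$ stationary points of the phase, with amplitude $A=\sqrt{P/\Psi}$. Three constraints limit the number of distinguishable signals.

1. The phase has about $2n$ real parameters, each with range $\Psi$ and resolution $1/A$. This allows $(A\Psi)^{2n}=(P\Psi)^n$ signals.
2. The receiver has room for $A^{2m}=(P/\Psi)^m$ signals.
3. The output depends smoothly on about $2n$ shape parameters and $2n$ phases modulo $2\pi$. This allows $A^{4n}=(P/\Psi)^{2n}$ signals.

Optimizing over $\Psi$ gives $\kappa$. To make this rigorous, the lower bound must show that a $2n$-dimensional signal manifold can fill a space of higher dimension without too much overlap. The upper bound must handle coalescing stationary points, which deliver much more power than $P/\Psi$.

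### B. The Receiver of Unlimited Bandwidth

**Theorem 3.** For every $n\ge1$, we have $\underline\chi(n,\infty)=\overline\chi(n,\infty)=3n-2$.

*Proof:* See Appendix IV.

## IV. Numerical Examples

Table I evaluates the theorems, with the intervals rounded outward.

**Table I. Bounds on the pre-log.**

| $m/n$ | $n=16$ | $n=256$ | Pre-log divided by $n$, as $n\to\infty$ |
|---|---|---|---|
| $1$ | 15.23 – 16 | 255.24 – 256 | $1$ |
| $9/8$ | 16.11 – 16.95 | 270.24 – 271.06 | $18/17$ |
| $3/2$ | 18.17 – 19.20 | 306.19 – 307.20 | $6/5$ |
| finite, $\ge2$ | 19.66 – 21.34 | 339.66 – 341.34 | $4/3$ |
| $\infty$ | 46 | 766 | $3$ |

For $m=n+2$, the bound (2) equals $(4n^2-9)/(4n-1)$, which exceeds $n$ when $n\ge10$. For $m=2n-2$, the inputs used in Theorem 1 have nearly constant envelope, with a relative intensity ripple of order $P^{-2/3}$. Only a fraction of order $P^{-1/3}$ of their power stays in the receiver band.

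## V. Discussion and Conclusion

The equality between the LPC capacity and the linear capacity in [1] depends on the sampling receiver. For large $n$, a modest excess of receiver bandwidth changes the pre-log, and doubling the bandwidth gains one third. The further gain up to $3$ is not available to any receiver of fixed finite bandwidth. Hence a pre-log above $1$ per transmitted dimension does not by itself show that a model creates power.

The results have three limitations. The model has no dispersion and no signal–noise interaction, and [6] shows that the latter changes the high-power behavior. The statements are asymptotic in $P$, and we have not estimated the power at which the gains appear. Finally, the constants depend on $n$, so we make no claim about the strictly band-limited channel obtained by letting $n\to\infty$ before $P\to\infty$.

It remains open to close the additive gap, and to find the pre-log when $m$ grows as a power of $P$.

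## Appendix I: Preliminaries

By rescaling, assume $P_N=1$. The case $n=1$ of Theorems 2 and 3 follows from [1, Th. 4], so let $N=n-1\ge1$.

Let $\mathcal T$ be the $2N$-dimensional space of real trigonometric polynomials with degree at most $N$ and mean zero. Put $\varphi_x=\eta(|x|^2-\|x\|^2)\in\mathcal T$. The map $x\mapsto xe^{j\eta\|x\|^2}$ is a bijection that preserves $\|x\|$ and $\varphi_x$. Therefore

$$\Sigma_P:=\{Y(x):\|x\|^2\le P\}=\{\Pi[xe^{j\varphi_x}]:\|x\|^2\le P\}.$$

**Lemma 1.** Let $m\le\infty$ and $\beta\ge0$.

(a) Suppose that for every large $P$ there are i.i.d. inputs $\mathbf x,\mathbf x'$ with $\|\mathbf x\|^2\le P$ and
$$\Pr\{\|Y(\mathbf x)-Y(\mathbf x')\|\le\log P\}\lessapprox P^{-\beta}.$$
Then $\underline\chi\ge\beta$.

(b) If $\Sigma_P$ can be covered by $O(P^\beta)$ balls of radius $O(1)$ for every large $P$, then $\overline\chi\le\beta$.

*Proof:* (a) Mutual information is at least the cutoff rate [17, Sec. 5.6], which here is $-\log\mathrm E\exp(-\|Y(\mathbf x)-Y(\mathbf x')\|^2/4)$. Distances above $\log P$ contribute at most $e^{-(\log P)^2/4}$ to the expectation.

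(b) Let $\mathbf k\ge0$ be the least integer with $\|\mathbf x\|^2\le2^{\mathbf k}P$. Then $\mathrm E\,2^{\mathbf k}\le3$, so $\mathbf k$ has bounded mean and entropy. Let $\mathbf i$ index a ball containing $Y(\mathbf x)$ in the cover of $\Sigma_{2^{\mathbf k}P}$. The entropy of $(\mathbf k,\mathbf i)$ is at most $\beta\log P+O(1)$. Given $(\mathbf k,\mathbf i)$, the signal has bounded energy about a known center, so $I(\mathbf x;\mathbf y\mid\mathbf k,\mathbf i)=O(1)$. ∎

We also use four standard facts.

**F1** (van der Corput [18, Ch. VIII]). Suppose $|\varphi^{(k)}|\ge\lambda^k$ on an interval $I$, with $\varphi'$ monotone if $k=1$. Then
$$\Big|\int_Ige^{j\varphi}\Big|\le C_k\lambda^{-1}\Big(\max_I|g|+\int_I|g'|\Big).$$

**F2** ([15, Ch. 5]; see also [16, Th. 2.6]). Consider a semialgebraic set of dimension at most $k$. Its intersection with a ball of radius $L\ge1$ can be covered by $CL^k$ unit balls. The constant depends only on the *complexity* of the set, meaning the ambient dimension and the number and degrees of the defining polynomials. By the Tarski–Seidenberg theorem, projections preserve bounded complexity.

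**F3** (Markov and Nikolskii inequalities). For trigonometric polynomials of bounded degree, uniformly over arcs $I$,
$$\max_I|g'|\lesssim|I|^{-1}\max_I|g|,\qquad\max_I|g|^2\lesssim|I|^{-1}\int_I|g|^2.$$

**F4** (spectral factorization). Every real trigonometric polynomial $p$ of degree at most $N$ that is close to $1$ equals $|s[p]|^2$. Here $s[p]=\sum_{k=0}^Ns_ke^{jkt}$ depends smoothly on $p$, and $s[1]=1$. This follows from the inverse function theorem, with $s_0$ taken real.

## Appendix II: Proof of Theorem 1

Put $r=m-n\le N-1$ and $\tau=2r+1$, and write $\mathcal K=\{l_0-r,\dots,l_0+N\}$. Set

$$\Psi=P^{\tau/(4N-2+\tau)},\qquad A=\frac1N\sqrt{\frac P{2\pi\Psi}}.$$

Then $\Psi\to\infty$, $\Psi\le P^{1/3}$, and $\Psi^{2N-1}\asymp A^\tau$.

### A. The Input Distribution

Let $\mathcal W$ be the space of real trigonometric polynomials of degree at most $N$ with no $\sin Nt$ term. Evaluation at the points $k\pi/N$, $0\le k<2N$, is an isomorphism from $\mathcal W$ to $\mathbb R^{2N}$.

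Every $w\in\mathcal W$ near $\cos Nt$ has exactly $2N$ critical points $t_k$. They are nondegenerate and close to $k\pi/N$. With $\bar w$ denoting the mean of $w$, we transmit

$$x=\sqrt P\;s\Big[1+\frac{\Psi}{\eta P}(w-\bar w)\Big]\,e^{j(\Psi\bar w-\eta P)}.$$

Then $\|x\|^2=P$ and $xe^{j\eta|x|^2}=\sqrt P\,s\,e^{j\Psi w}$, where $s\to1$ together with all derivatives in $(w,t)$. Define

$$e^{\alpha_k}=N|w''(t_k)|^{-1/2},\qquad v_k=w(t_k)-\frac{l_0t_k+(-1)^k\pi/4}{\Psi}.$$

Stationary phase with parameters [19, Sec. 7.7] gives

$$Y_{l_0+l}=A\sum_ke^{j\Psi v_k}\big(e^{\alpha_k-jlt_k}+o(1)\big),\qquad-r\le l\le N.\tag{4}$$

Each $o(1)$ is a smooth function of $w$ that tends to zero, with all its derivatives, on a fixed neighborhood of $\cos Nt$. The rapidly decaying nonstationary part is absorbed into one of these terms.

The map $w\mapsto v$ converges smoothly to the map that sends $w$ to its critical values. The differential of the latter at $\cos Nt$ is evaluation at the points $k\pi/N$. For large $P$, we may therefore use $v$ as a coordinate on a fixed neighborhood of $v^*=((-1)^k)_k$.

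Let $v^0$ be a point of $(2\pi/\Psi)\mathbb Z^{2N}$ nearest to $v^*$, and let $\mathcal H=\{a\in\mathbb R^{2N}:\sum_k a_k=0\}$. For a small constant $c$, choose

$$\mathbf v=v^0+\mathbf a+\boldsymbol\theta/\Psi.$$

Here $\mathbf a$ is uniform on the points of $\mathcal H\cap(2\pi/\Psi)\mathbb Z^{2N}$ with norm at most $c$. Independently, $\boldsymbol\theta$ is uniform on the ball of radius $c$ in $\mathbb R^{2N}$. Thus $e^{j\Psi\mathbf v_k}=e^{j\boldsymbol\theta_k}$.

Discard the real part of the output with $l=N$. This leaves $2m-1=2N+\tau$ real outputs. By (4), they equal $A\,G_P(\mathbf a,\boldsymbol\theta)$, where $G_P$ is defined near the origin of $\mathcal H\times\mathbb R^{2N}$. The map $G_P$ converges in $C^3$ to

$$G_l(a,\theta)=\sum_k\exp\big(j\theta_k+\alpha_k(a)-jlt_k(a)\big),\qquad-r\le l\le N,$$

again with $\operatorname{Re}G_N$ omitted. The functions $\alpha_k(a)$ and $t_k(a)$ refer to the polynomial with critical values $v^*+a$.

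### B. Transversality

**Lemma 2.** The map $\partial_\theta G(0)$ is injective. Moreover, if $(b,\sigma)\ne0$ and $dG(0)(b,\sigma)=0$, then the linear map

$$(\dot\sigma,\dot\theta)\mapsto\partial_\theta G(0)\dot\sigma+d^2G(0)\big((b,\sigma),(0,\dot\theta)\big)\tag{5}$$

is onto $\mathbb R^{2N+\tau}$.

*Proof:* Let $f\in\mathcal W$ satisfy $f(k\pi/N)=b_k$. Perturbing $\cos Nt$ in the direction $f$ gives

$$\dot t_k=\frac{(-1)^kf'(k\pi/N)}{N^2},\qquad\dot\alpha_k=\frac{(-1)^kf''(k\pi/N)}{2N^2}.$$

A harmonic $e^{jqt}$ of $f$ enters $\dot\alpha_k-jl\dot t_k$ with the factor $(-1)^k(lq-q^2/2)/N^2$. It survives the summation over $k$ only if $q-l=\pm N$, in which case $lq-q^2/2=(l^2-N^2)/2$. Writing $\hat u_l=\sum_ku_ke^{-j\pi kl/N}$, we obtain

$$dG_l(0)(b,\sigma)=j\hat\sigma_l+\frac{l^2-N^2}{2N^2}\,\hat b_{l-N}.\tag{6}$$

A real vector $\sigma$ is determined by $\hat\sigma_0,\dots,\hat\sigma_N$, and $\hat\sigma_N$ is real. Hence $\partial_\theta G(0)$ is injective, and its range has codimension $2r+1$.

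For a real trigonometric polynomial $R(t)=\sum_{|l|\le r}R_le^{-jlt}$, define the linear functional $\xi_R(y)=\operatorname{Re}\sum_{|l|\le r}R_ly_l$. Then

$$\xi_R(G(a,\theta))=\sum_ke^{\alpha_k(a)}R(t_k(a))\cos\theta_k.\tag{7}$$

These functionals annihilate the range of $\partial_\theta G(0)$. They form a space of dimension $2r+1$, so they are its whole annihilator.

Suppose (5) is not onto. Then some $\xi_R$ with $R\ne0$ annihilates its range. By (7), $\sum_kR(k\pi/N)\sigma_k\dot\theta_k=0$ for all $\dot\theta$. Since $R$ has at most $2r$ zeros, $\sigma$ has at most $2r$ nonzero entries.

On the other hand, (6) vanishes. Comparing it at $l$ with its conjugate at $-l$ gives $\hat\sigma_l=0$ for $|l|\le r$. By the Vandermonde determinant, these $2r+1$ equations force $\sigma=0$. Now (6) gives $\hat b_{-N}=\dots=\hat b_{-1}=0$, and $\hat b_0=0$ because $b\in\mathcal H$. Hence $b=0$, a contradiction. ∎

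### C. The Collision Probability

Fix $\delta>0$ and $a,a'\in\mathcal H$ of norm at most $c$, and put $\rho=|a-a'|$. Let $E$ be the set of pairs $(\theta,\theta')$, each of norm at most $c$, with $|G_P(a,\theta)-G_P(a',\theta')|\le\delta$. We claim that, for small $c$ and large $P$,

$$\operatorname{vol}E\lesssim\begin{cases}\delta^{2N},&\rho=0,\\ \delta^{2N+\tau}\rho^{-\tau},&\rho>0.\end{cases}\tag{8}$$

Injectivity of $\partial_\theta G(0)$ gives $|\theta-\theta'|\lesssim\delta+\rho$ on $E$. This proves (8) when $\rho\le\delta/c_0$, for any fixed $c_0\in(0,1)$.

Otherwise, write $a'=a+\rho b$ and $\theta'=\theta+\rho\sigma$. Then $|b|=1$ and $|\sigma|\le K$, with $K$ independent of $c$ and $c_0$. The condition defining $E$ becomes $|\Gamma(\sigma,\theta)|\le\delta/\rho$, where

$$\Gamma(\sigma,\theta)=\int_0^1dG_P(a+u\rho b,\theta+u\rho\sigma)(b,\sigma)\,du.$$

Up to errors $O(c)+o(1)$, the value of $\Gamma$ is $dG(0)(b,\sigma)$ and its differential is (5). Its second derivatives are bounded.

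By Lemma 2 and compactness of $\{|b|=1,|\sigma|\le K\}$, we can choose $c_0$, and then $c$, with the following property. Wherever $|\Gamma|\le c_0$, the differential $d\Gamma$ is onto and has least singular value at least $c_0$. The implicit function theorem, applied on $O(1)$ balls of fixed radius, gives
$$\operatorname{vol}\{|\Gamma|\le\delta/\rho\}\lesssim(\delta/\rho)^{2N+\tau}.$$
Changing variables from $\sigma$ back to $\theta'$ multiplies the volume by $\rho^{2N}$. This proves (8).

There are $\asymp\Psi^{2N-1}$ admissible lattice points. Since $\tau\le2N-1$, we have $\sum_{a'\ne a}|a-a'|^{-\tau}\lessapprox\Psi^{2N-1}$. Taking $\delta=(\log P)/A$ in (8) yields

$$\Pr\{\|Y(\mathbf x)-Y(\mathbf x')\|\le\log P\}\lessapprox\Psi^{-(2N-1)}A^{-2N}+A^{-2N-\tau}\asymp A^{-(2m-1)}.$$

Since $A\asymp P^{(2n-3)/(2m+2n-5)}$, Lemma 1(a) gives (2). ∎

## Appendix III: Proof of Theorem 2

Because $\|Y(x)\|\le\|x\|$, we have $\overline\chi\le m$. We may thus assume $m\ge n$.

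We cover $\Sigma_P$ in two ways, once from the output side and once from the input side. Coalescing stationary points enlarge the first bound by a certain factor. We show that they shrink the second by the same factor.

We use the following factorization twice. For nonzero $\varphi\in\mathcal T$,

$$\varphi'(t)=\gamma e^{-jNt}\prod_{k=1}^{2N}(\alpha_ke^{jt}-\beta_k),\qquad\max\{|\alpha_k|,|\beta_k|\}=1.\tag{9}$$

Here $|\gamma|\ge4^{-N}\|\varphi'\|_\infty$. Let $a_k=\arg(\beta_k/\alpha_k)$, chosen arbitrarily if $\alpha_k\beta_k=0$. The $k$th factor has modulus $\gtrsim\operatorname{dist}(t,a_k)$, with distance measured on the circle. Put $\rho(t)=\min_k\operatorname{dist}(t,a_k)$.

### A. A Norm Adapted to the Phase

Fix $\Psi$ with $1\le\Psi\lesssim P$. For $\varphi\in\mathcal T$ with $\|\varphi'\|_\infty\lesssim\Psi$, define

$$H_\varphi(t)=\max\Big\{1,\max_{1\le k\le2N}|\varphi^{(k)}(t)|^{1/k}\Big\},\qquad h_\varphi=\min\{H_\varphi,\Psi^{1/2}\},$$

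$$\omega_\varphi=\frac{\Psi^{1/2}}{h_\varphi}\in[1,\Psi^{1/2}],\qquad\|g\|_\varphi=\max_t\omega_\varphi(t)|g(t)|.$$

We drop the subscript on $H$, $h$, and $\omega$ when $\varphi$ is clear. Let $I_t=\{s:|s-t|\le1/h(t)\}$.

**Lemma 3.**

(a) We have $\omega\asymp\omega(t)$ on $I_t$. If $\omega(t)>1$, then also $1+|\varphi'|\lesssim h(t)$ on $I_t$.

(b) For trigonometric polynomials $g$ of bounded degree, $\big|\int_0^{2\pi}ge^{j\varphi}\big|\lessapprox\Psi^{-1/2}\|g\|_\varphi$.

(c) There is $c>0$ such that $\frac12\omega_\varphi\le\omega_{\varphi+\delta}\le2\omega_\varphi$ whenever $\delta\in\mathcal T$ and $\|\delta\|_\varphi\le c\Psi^{1/4}$.

*Proof:* (a) The function $\varphi'$ solves a fixed constant-coefficient differential equation of order $2N$. Hence $|\varphi^{(k)}(t)|\le(CH(t))^k$ for every $k\ge1$. Taylor's series gives $H(s)\lesssim H(t)$ for $|s-t|\le1/H(t)$.

If $H(s)<H(t)$, the same statement applies with $s$ and $t$ exchanged. So $H(s)\asymp H(t)$ whenever $|s-t|\le1/\min\{H(s),H(t)\}$. For $s\in I_t$, either this condition holds or $h(s)=h(t)=\Psi^{1/2}$. Both claims follow, since $h(t)=H(t)$ when $\omega(t)>1$.

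(b) Split the circle into $O(\log P)$ arcs on which $\varphi'$, $\operatorname{Re}g$, and $\operatorname{Im}g$ are monotone, $H$ varies by at most a factor $2$, and one fixed term attains the maximum defining $H$. This is possible because the endpoints are zeros of $O(\log P)$ trigonometric polynomials of bounded degree. On each arc, the integral is $\lesssim\max|g|/H\le\Psi^{-1/2}\|g\|_\varphi$. This follows from F1, or trivially if $H=1$.

(c) We claim that $|\delta^{(k)}(t)|\lesssim c\,h(t)^k$ for $1\le k\le2N$. If $h(t)\ge\Psi^{1/4}$, this follows from $\|\delta\|_\infty\le c\Psi^{1/4}$. Otherwise, $|\delta|\lesssim c$ on $I_t$ by (a), and F3 applies. For small $c$, subadditivity of $k$th roots now gives $|H_{\varphi+\delta}-H_\varphi|\le h_\varphi/2$. Hence $|h_{\varphi+\delta}-h_\varphi|\le h_\varphi/2$. ∎

### B. Degenerate Phases Are Rare

Let $V(t_1,\dots,t_k)=\prod_{i<l}|e^{jt_i}-e^{jt_l}|$. We measure the degeneracy of a phase by

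$$\Delta(\varphi)=\max_{t_1,\dots,t_N}V(t_1,\dots,t_N)\prod_{i=1}^N\omega_\varphi(t_i).$$

**Lemma 4.** For any fixed $C$ and all $\lambda>0$,

$$\operatorname{vol}\{\varphi\in\mathcal T:\|\varphi'\|_\infty\le C\Psi,\ \Delta(\varphi)\ge\lambda\}\lessapprox\Psi^{2N+1}\lambda^{-4}.$$

*Proof:* For $g$ of bounded degree,

$$\omega(t)^2|g(t)|^2\lesssim\int_0^{2\pi}\frac{\Psi|g(s)|^2}{1+|\varphi'(s)|}\,ds.\tag{10}$$

If $\omega(t)>1$, this follows from Lemma 3(a) and F3 on $I_t$. If $\omega(t)=1$, use F3 on the whole circle.

For $u\in[0,1]$, put $f=(\varphi'+u)/\Psi$. This lies in a fixed ball $\mathcal B$ of the $(2N+1)$-dimensional space of real trigonometric polynomials of degree at most $N$. Applying (10) to each variable in turn gives

$$\Delta(\varphi)^2\lesssim Z(f):=\int_{[0,2\pi)^N}V(s)^2\prod_{i=1}^N\frac{ds_i}{|f(s_i)|+1/\Psi}.$$

The map $(\varphi,u)\mapsto f$ multiplies volume by $\asymp\Psi^{-2N-1}$. By Chebyshev's inequality, it suffices to prove $\int_{\mathcal B}Z(f)^2df\lessapprox1$.

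Expand the square using variables $s,s'\in[0,2\pi)^N$, and integrate over $f$ first. Add to these $2N$ points one more point at distance $\gtrsim1$ from all of them. Evaluation of $f$ at the resulting $2N+1$ points has Jacobian $\asymp V(s,s')$. The integral over $f$ is therefore

$$\lessapprox\frac{V(s)^2V(s')^2}{V(s,s')}=\left|\det\Big[\frac1{e^{js_i}-e^{js'_l}}\Big]_{i,l=1}^N\right|,$$

where the equality is Cauchy's determinant formula.

On the region where all $|e^{js_i}-e^{js'_l}|\ge\Psi^{-2N}$, each of the $N!$ terms of the determinant has absolute integral $O((1+\log\Psi)^N)$. The complementary region has measure $O(\Psi^{-2N})$, and there the original integrand is $O(\Psi^{2N})$. ∎

### C. A Basis with Quantized Nodes

Let $d=\max\{m,2N+1\}$. We identify a polynomial in $\zeta$ with its values at $\zeta=e^{jt}$.

**Lemma 5.** Suppose that $\Psi=1$ or $\|\varphi'\|_\infty\ge\Psi/2$. There are nodes $\zeta_1,\dots,\zeta_d$ on the unit circle such that the quantities

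$$q_i(\zeta)=\prod_{l<i}(\zeta-\zeta_l),\qquad p_i=\|q_i\|_\varphi,\qquad\nu_i=\min\{p_i,\Psi^{1/2}/p_i\}$$

have the following properties.

(a) $1\le p_i\lesssim\Psi^{1/2}$, and hence $\nu_i\gtrsim1$.

(b) $\zeta_i$ is an $M_i$th root of unity, where $M_i$ is a power of two and $M_i\asymp\nu_i$.

(c) $\prod_{i=1}^dp_i\lesssim\Delta(\varphi)$.

*Proof:* Choose the nodes successively. Let $t_i$ maximize $\omega|q_i|$. A monic polynomial has maximum modulus at least $1$ on the circle, so $1\le p_i\le2^d\omega(t_i)$. This gives (a).

For a large constant $K$, let $M_i$ be the least power of two above $K\nu_i$. Let $\zeta_i$ be an $M_i$th root of unity nearest to $e^{jt_i}$. Then (b) holds, and

$$|e^{jt_i}-\zeta_i|\lesssim K^{-1}\max\{1/p_i,\ 1/h(t_i)\}.\tag{11}$$

Consider the matrix $B_{li}=\omega(t_l)q_i(e^{jt_l})/p_i$. Its entries have modulus at most $1$, with equality on the diagonal. We claim that $|B_{li}|\lesssim1/K$ for $i>l$.

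- If the maximum in (11) at index $l$ is $1/p_l$, use $\omega(t_l)|q_i(e^{jt_l})|\lesssim p_l|e^{jt_l}-\zeta_l|$ and $p_i\ge1$.
- Otherwise, $q_i$ has a zero within $O(1/(Kh(t_l)))$ of $t_l$. By Lemma 3(a), $|q_i|\lesssim p_i/\omega(t_l)$ on $I_{t_l}$, and F3 gives the claim.

For large $K$ we obtain $|\det B|\ge\frac12$, that is,

$$\prod_ip_i\le2V(t_1,\dots,t_d)\prod_i\omega(t_i).\tag{12}$$

To pass from $d$ points to $N$ points, we construct a monic polynomial $q$ of degree $N$ with $\|q\|_\varphi\lesssim1$. For $\Psi=1$, take $q=\zeta^N$. Otherwise, order the points $a_k$ of (9) cyclically and let $q$ vanish at those of even index.

Fix $s$ and traverse each of the two half-circles starting from $s$. Pair each even point with the next odd point, which is at least as far from $s$. At most one odd point in total remains unpaired, so

$$\frac{\prod_{k\text{ even}}\operatorname{dist}(s,a_k)}{\prod_{k\text{ odd}}\operatorname{dist}(s,a_k)}\lesssim\frac1{\rho(s)}.$$

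By (9), it follows that $|q(e^{js})|^2\lesssim|\varphi'(s)|/(\Psi\rho(s))$. If $\omega(t)>1$, choose $s\in I_t$ with $\rho(s)\gtrsim1/h(t)$. Then Lemma 3(a) gives

$$|q(e^{jt})|^2\lesssim|q(e^{js})|^2\lesssim h(t)^2/\Psi=\omega(t)^{-2}.$$

If $\omega(t)=1$, this bound is trivial. Thus $\|q\|_\varphi\lesssim1$.

Now write the weighted Vandermonde determinant in (12) in the basis $1,\zeta,\dots,\zeta^{N-1},q,\zeta q,\dots,\zeta^{d-N-1}q$. The last $d-N$ columns are bounded. Every $N\times N$ minor of the first $N$ columns has modulus at most $\Delta(\varphi)$. Laplace expansion gives (c). ∎

### D. The Output Set Has at Most $4n$ Effective Dimensions

**Lemma 6.** For every $\varepsilon>0$, the intersection of $\Sigma_P$ with any ball of radius $L\ge1$ can be covered by $O_\varepsilon(P^\varepsilon L^{4n})$ unit balls.

*Proof:* Let $\Lambda\asymp P^{\varepsilon'}$ be a multiple of $2\pi$, with $\varepsilon'>0$ small. Fix a smooth function $\vartheta$ supported in $(-1,1)$ with $\sum_{i\in\mathbb Z}\vartheta(u-i)=1$. For real $\lambda$, put

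$$J(x,\lambda)=\Pi\Big[x\,\vartheta\Big(\frac{\varphi_x-\lambda}\Lambda\Big)e^{j(\varphi_x-\lambda)}\Big].$$

Then $\Pi[xe^{j\varphi_x}]=\sum_iJ(x,i\Lambda)$.

*Step 1: only boundedly many terms matter.* Write $\varphi=\varphi_x$. Call $i$ active if $|i\Lambda-\varphi(a_k)|\le2\Lambda$ for some $k$. If $\varphi=0$, take arbitrary $a_k$, and note that all inactive terms vanish.

Otherwise, the inactive terms sum to $\Pi[x\,\psi(\varphi)e^{j\varphi}]$, where $|\psi^{(k)}|\lesssim\Lambda^{-k}$. On the support of $\psi(\varphi(t))$, we have $|\varphi(t)-\varphi(a_k)|\ge\Lambda$ for all $k$.

Every linear factor in (9) has modulus $\gtrsim\rho(t)$. Consequently,

$$|\varphi'(s)|\lesssim|\varphi'(t)|\ \text{ for }|s-t|\le\rho(t),\qquad|\varphi^{(k+1)}(t)|\lesssim|\varphi'(t)|\rho(t)^{-k}.$$

The first inequality shows that $\rho(t)|\varphi'(t)|\gtrsim\Lambda$ on the support. Each integration by parts therefore gains a factor $O(1/\Lambda)$, whether the derivative falls on $\psi(\varphi)$ or on another factor. After $O(1/\varepsilon')$ integrations, the inactive part is $O(1)$.

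Put $\lambda_k=\Lambda\lfloor\varphi(a_k)/\Lambda\rfloor$. We have shown that

$$\Pi[xe^{j\varphi_x}]=\sum_{(k,i)\in S}J(x,\lambda_k+i\Lambda)+O(1)\tag{13}$$

for some $S\subset\{1,\dots,2N\}\times\{-2,\dots,2\}$. From now on, let $\lambda_1,\dots,\lambda_{2N}$ be free real parameters. For each $S$, the sum in (13) then depends on $2n+2N\le4n$ real variables.

*Step 2: semialgebraic approximation.* The set $\{t:|\varphi_x(t)-\lambda|\le\Lambda\}$, cut at $0$ and $\pi$, consists of $O(1)$ arcs $[\alpha,\alpha+\ell]$ with $\ell\le\pi$. To each arc of positive length attach a vector $\Theta$ that lists

- $x/\sqrt P$, $\cos\alpha$, $\sin\alpha$, and $\tan(\ell/(4N))$;
- the values of $(\varphi_x-\lambda)/\Lambda$ at the points $\alpha+i\ell/(2N)$, $0\le i\le2N$.

This vector lies in a fixed box. It is a semialgebraic function of $(x,\lambda)$ of bounded complexity.

In the variable $u=(t-\alpha)/\ell\in[0,1]$, the trigonometric Lagrange basis for these points is

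$$\prod_{l\ne i}\frac{\sin\big(\ell(2Nu-l)/(4N)\big)}{\sin\big(\ell(i-l)/(4N)\big)}.$$

It is smooth for $\ell\in[0,\pi]$, including at $\ell=0$. So $(\varphi_x-\lambda)/\Lambda$ is a fixed smooth function of $(\Theta,u)$. The contribution of the arc to $J$ is therefore a smooth function of $\Theta$ whose $k$th derivatives are $O_k(\sqrt P\Lambda^k)$.

Divide the box into cubes of side $\Lambda^{-2}$. On each cube, replace this function by its Taylor polynomial of degree $k-1$. The error is $O_k(\sqrt P\Lambda^{-k})$, which is $O(1)$ for $k\ge1/\varepsilon'$.

Hence $\Sigma_P$ lies within distance $O(1)$ of a union of $O(\Lambda^C)$ semialgebraic sets, where $C$ depends only on $n$. Each set has dimension at most $4n$ and complexity bounded independently of $P$. Apply F2 and take $\varepsilon'=\varepsilon/C$. ∎

### E. The Two Counts

For $\|x\|^2\le P$, let $\Psi\ge1$ be the least power of two with $\|\varphi_x'\|_\infty\le\Psi$. Then $\Psi\lesssim P$, and Lemma 5 applies to $\varphi_x$. Classify the inputs according to $\Psi$ and the integers $\lfloor\log_2p_i\rfloor$. There are $\lessapprox1$ classes.

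Fix a class, and let $\mathcal N$ be the least number of unit balls that cover its outputs $\Pi[xe^{j\varphi_x}]$. Within the class, the quantities

$$D=\prod_{i=1}^dp_i\ge1,\qquad Q=\prod_{i=1}^d\nu_i\gtrsim1$$

are constant up to bounded factors.

*Output count.* By Lemma 5(b), there are $O(Q)$ possible sequences of nodes. Fix one, and let $l_+=\max\mathcal K$. The numbers

$$\frac1{2\pi}\int_0^{2\pi}e^{-jl_+t}q_i(e^{jt})\,x(t)e^{j\varphi_x(t)}dt,\qquad1\le i\le m,$$

are obtained from the output by a triangular matrix with unit diagonal and bounded entries. By Lemma 3(b), the $i$th of them has modulus $\lessapprox p_i\sqrt{P/\Psi}$. These outputs therefore lie in $\lessapprox D^2$ balls of radius $\sqrt{P/\Psi}\gtrsim1$.

Cover each such ball either directly or by Lemma 6. With $m'=\min\{m,2n\}$, we obtain

$$\mathcal N\lessapprox P^\varepsilon\,(P/\Psi)^{m'}\,QD^2.\tag{14}$$

*Input count.* We first cover the phases. Let $U_\varphi$ be the unit ball of $\|\cdot\|_\varphi$ in $\mathcal T$. We claim that $\operatorname{vol}U_\varphi\gtrsim1/D$.

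To see this, write complex trigonometric polynomials of degree at most $N$ as $\zeta^{-N}\sum_{i\le2N+1}\xi_iq_i$. This change of coordinates and its inverse are bounded. The unit ball of $\|\cdot\|_\varphi$ contains the ellipsoid $\sum_i p_i^2|\xi_i|^2\le1/d$. Since all $p_i\ge1$, eigenvalue interlacing shows that the section of this ellipsoid by the complex hyperplane $\mathcal T+j\mathcal T$ has volume $\gtrsim D^{-2}$. The section is contained in $U_\varphi+jU_\varphi$, which proves the claim.

With $c$ as in Lemma 3(c), choose a maximal family of phases $\varphi_0$ in the class such that the sets $\varphi_0+\frac c5\Psi^{1/4}U_{\varphi_0}$ are disjoint. Each set has volume $\gtrsim\Psi^{N/2}/D$. By Lemmas 3(c) and 5(c), $\Delta\gtrsim D$ throughout each set. Lemma 4 thus bounds the size of the family by

$$\lessapprox\frac{\Psi^{2N+1}D^{-4}}{\Psi^{N/2}D^{-1}}=\Psi^{3N/2+1}D^{-3}.\tag{15}$$

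If the sets attached to two phases intersect, the two norms agree within a factor $4$, by Lemma 3(c). By maximality, the enlarged sets $\varphi_0+c\Psi^{1/4}U_{\varphi_0}$ cover all phases of the class.

Next, fix $\varphi_0$ and cover $\{\|x\|^2\le P\}$ by $\|\cdot\|_{\varphi_0}$-balls of radius $\sqrt P\,\Psi^{1/4}$. The coordinates of $x$ in the basis $q_1,\dots,q_n$ are $O(\sqrt P)$. The number of balls needed is therefore

$$\lesssim\prod_{i\le n}\max\{1,p_i^2\Psi^{-1/2}\}=\prod_{i\le n}\frac{p_i}{\nu_i}\lesssim\frac DQ.\tag{16}$$

Finally, consider the product of one ball for $x$ and one enlarged set for $\varphi$, and put $L=\sqrt P\,\Psi^{-1/4}\gtrsim1$. By John's theorem, an affine change of coordinates makes this product comparable to a Euclidean ball of radius $L$. In any affine coordinates, the graph $\{(x,\varphi_x)\}$ is an algebraic set of dimension $2n$ and bounded complexity. By F2, its part inside the product splits into $O(L^{2n})$ pieces, on each of which

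$$\|x-\tilde x\|_{\varphi_0}\lesssim\Psi^{1/2},\qquad\|\varphi_x-\varphi_{\tilde x}\|_{\varphi_0}\lesssim\Psi^{1/2}/\sqrt P.$$

Join two points of a piece by a straight segment in the space of pairs $(x,\varphi)$. Along this segment, $\omega_\varphi\asymp\omega_{\varphi_0}$ by Lemma 3(c). The derivative of $\Pi[xe^{j\varphi}]$ along it is $\Pi[(\dot x+jx\dot\varphi)e^{j\varphi}]$, whose norm is $\lessapprox1$ by Lemma 3(b). So the outputs of each piece are covered by $\lessapprox1$ unit balls.

Multiplying (15), (16), and $L^{2n}=P^n\Psi^{-n/2}$ gives

$$\mathcal N\lessapprox\frac{P^n\Psi^{n-1/2}}{QD^2}\le\frac{(P\Psi)^n}{QD^2}.\tag{17}$$

*Combining the counts.* Take the geometric mean of (14) and (17), with weights $n/(n+m')$ and $m'/(n+m')$. The powers of $\Psi$ cancel. Since $m'\ge n$ and $QD^2\gtrsim1$,

$$\mathcal N\lessapprox P^{\varepsilon+\frac{2nm'}{n+m'}}\,(QD^2)^{\frac{n-m'}{n+m'}}\lesssim P^{\kappa+\varepsilon}.$$

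Sum over the classes, apply Lemma 1(b), and let $\varepsilon\to0$. ∎

## Appendix IV: Proof of Theorem 3

For $m=\infty$, the map $\Pi$ is an isometry.

*Upper bound.* The phases $\varphi_x$ with $\|x\|^2\le P$ are covered by $O(P^{2N})$ unit balls of $\mathcal T$. For each such ball, the corresponding pairs $(x,\sqrt P\varphi_x)$ lie on a $2n$-dimensional algebraic set, inside a ball of radius $O(\sqrt P)$. By F2, they are covered by $O(P^n)$ unit balls. On each of these, $xe^{j\varphi_x}$ varies by $O(1)$. Lemma 1(b) gives $\overline\chi\le2N+n=3n-2$.

*Lower bound.* Let $\mathbf p$ be uniform on a small fixed ball about $1$ in the $(2N+1)$-dimensional space of real trigonometric polynomials of degree at most $N$. Let $\boldsymbol\theta$ be an independent uniform phase, and send $\mathbf x=\sqrt{P/2}\,s[\mathbf p]e^{j\boldsymbol\theta}$.

Suppose that the outputs for $(p,\theta)$ and $(\tilde p,\tilde\theta)$ are within $\log P$ of each other, and put $\delta=P^{-1/2}\log P$. Comparing their moduli gives $\|p-\tilde p\|\lesssim\delta$. By F4, $\|s[p]-s[\tilde p]\|\lesssim\delta$. Hence

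$$\|e^{j\psi}-1\|\lesssim\delta,\qquad\text{where }\psi=\frac{\eta P}2(p-\tilde p)+\theta-\tilde\theta.$$

By equivalence of norms on $\mathcal T$, we have $\max_{1\le k\le2N}|\psi^{(k)}(t)|\gtrsim\|\psi'\|_\infty$ at every $t$. If $\|\psi'\|_\infty\ge1$, then F1, applied on $O(1)$ arcs, gives $|\int e^{j\psi}|\lesssim\|\psi'\|_\infty^{-1/(2N)}$. This integral is close to $2\pi$, so $\|\psi'\|_\infty\lesssim1$.

It follows that $e^{j\psi}-1$ is uniformly small. Thus $\psi$ stays near a single multiple $2\pi i$ of $2\pi$, and $\|\psi-2\pi i\|\lesssim\delta$. Given $(\tilde p,\tilde\theta)$, this imposes three restrictions:

- the mean of $p$ lies in an interval of length $O(\delta)$;
- each of the other $2N$ real coefficients of $p$ lies in an interval of length $O(\delta/P)$;
- given also $p$, the phase $\theta$ lies in an arc of length $O(\delta)$.

The probability of this event is $\lesssim\delta^2(\delta/P)^{2N}\lessapprox P^{-(3n-2)}$. Lemma 1(a) completes the proof. ∎

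## References

[1] K. Keykhosravi, G. Durisi, and E. Agrell, "Bounds on the per-sample capacity of zero-dispersion simplified fiber-optical channel models," arXiv:1708.03102.

[2] K. S. Turitsyn, S. A. Derevyanko, I. V. Yurkevich, and S. K. Turitsyn, "Information capacity of optical fiber channels with zero average dispersion," *Phys. Rev. Lett.*, vol. 91, 203901, 2003.

[3] M. I. Yousefi and F. R. Kschischang, "On the per-sample capacity of nondispersive optical fibers," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] V. Ramachandran, "Capacity bounds for optical interference channels subject to average power constraints," arXiv:2610.19715.

[5] G. Kramer, M. I. Yousefi, and F. R. Kschischang, "Upper bound on the capacity of a cascade of nonlinear and noisy channels," in *Proc. IEEE Inf. Theory Workshop*, 2015.

[6] G. Kramer, "Autocorrelation function for dispersion-free fiber channels with distributed amplification," *IEEE Trans. Inf. Theory*, vol. 64, 2018; arXiv:1705.00454.

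[7] H. Ghozlan and G. Kramer, "Models and information rates for multiuser optical fiber channels with nonlinearity and dispersion," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[8] K. Keykhosravi, M. Tavana, V. Aref, and E. Agrell, "Demodulation and detection schemes for a memoryless optical WDM channel," *IEEE Trans. Commun.*, vol. 66, 2018.

[9] K. S. Turitsyn and S. K. Turitsyn, "Nonlinear communication channels with capacity above the linear Shannon limit," *Opt. Lett.*, vol. 37, pp. 3600–3602, 2012.

[10] C. Tricot, *Curves and Fractal Dimension*. Springer, 1995.

[11] J.-P. Rolin, D. Vlah, and V. Županović, "Oscillatory integrals and fractal dimension," arXiv:1609.00976.

[12] Y. Peres and W. Schlag, "Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions," *Duke Math. J.*, vol. 102, 2000.

[13] G. I. Arkhipov, V. N. Chubarikov, and A. A. Karatsuba, *Trigonometric Sums in Number Theory and Analysis*. De Gruyter, 2004.

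[14] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.

[15] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834. Springer, 2004.

[16] Y. Zhang and J. Kileel, "Covering number of real algebraic varieties and beyond: Improved bounds and applications," arXiv:2311.05116.

[17] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[18] E. M. Stein, *Harmonic Analysis*. Princeton University Press, 1993.

[19] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
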